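\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ISDp}{ISD$^{\ast}$}
\newcommand{\ISDk}{ISD$_k$}
\allowdisplaybreaks

\title{Tweedie's Formula and Implicit Score-Driven Updating of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit score-driven (ISD) update evaluates the score at one point. Hansen and Tong (2026) show that it misses the posterior mean by a term of second order in the predictive variance, and they reach third order with a Laplace correction. We study an update that evaluates the score at $k$ jointly determined points per coordinate. Its error is of order $k+1$, and we give the leading coefficient. In one dimension, no rule based on $k$ scores has a smaller worst-case coefficient. The approximation is also global. For every concave log likelihood and every predictive covariance, the error is at most $C\sqrt{d/k}$ predictive standard deviations, where $d$ is the dimension and $C$ is an absolute constant. This rate is attained, requires no smoothness, and has a counterpart for every log-concave posterior.
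\end{abstract}

{\small\noindent\textit{Keywords:} Tweedie's formula; score-driven models; implicit updating; Gauss--Hermite quadrature; triangular transport; log-concavity.

\noindent\textit{2020 Mathematics Subject Classification:} Primary 62M20; Secondary 62F15, 65D32.

\noindent\textit{JEL Classification:} C11, C22, C63\par}

\section{Introduction}

A score-driven model moves a time-varying parameter in the direction of the score $s=\nabla\ell$ of the current log likelihood; see Creal et al.\ (2013) and Harvey (2013). Given a prediction $a$ and a scaling matrix $P$, the explicit update (ESD) is $\Delta^E=Ps(a)$. The implicit update (ISD) of Lange et al.\ (2026) solves $\Delta^I=Ps(a+\Delta^I)$.

Hansen and Tong (2026) compare these updates with the Bayesian correction $\Delta^B=\E(\theta|y)-a$ under the predictive law $\N_d(a,P)$. By Tweedie's formula (Robbins, 1956; Efron, 2011),
\begin{equation}\label{eq:tweedie}
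\Delta^B=P\nabla_a\log f=P\,\E\{s(\theta)|y\},
\end{equation}
where $f$ is the predictive density of the observation. For $P=\varepsilon\Omega$, their Theorem~1 gives
\begin{equation}\label{eq:HT}
\Delta^B-\Delta^E=\varepsilon^2(u+v)+O(\varepsilon^3),\qquad
\Delta^B-\Delta^I=\varepsilon^2v+O(\varepsilon^3),
\end{equation}
with $u=\Omega\nabla^2\ell(a)\Omega s(a)$ and $v=\frac12\Omega\sum_{i,j}\Omega_{ij}\partial_i\partial_js(a)$. Their update \ISDp{} removes $v$ by means of third derivatives and has error $O(\varepsilon^3)$. These statements concern a fixed observation and a vanishing covariance. At finite covariance, the error of \ISDp{} can be any number of predictive standard deviations, even in the Poisson model (Section~\ref{sec:poisson}).

We extend (\ref{eq:HT}) to every order, and we show that the same updates approximate the Bayesian update uniformly in the observation and the covariance. ISD replaces the posterior average in (\ref{eq:tweedie}) by one score. The update \ISDk{} replaces it by a weighted average of scores at $k$ points per coordinate, with fixed Gauss--Hermite weights. The points maximize a penalized likelihood in which a logarithmic term keeps them apart.

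The paper makes four contributions. First, Theorem~\ref{thm:local} shows that
\[
\Delta^B-\Delta^{[k]}=\varepsilon^{k+1}v_k+O(\varepsilon^{k+2})
\]
for the \ISDk{} correction $\Delta^{[k]}$, with $v_k$ in closed form. The case $k=1$ gives (\ref{eq:HT}) under weaker conditions. Second, Theorem~\ref{thm:global} shows that
\[
\norm{P^{-1/2}(\Delta^B-\Delta^{[k]})}\le C\sqrt{d/k}
\]
for every concave $\ell$, every $a$, and every $P$, with an absolute constant $C$. Kinks and parameter constraints are allowed. No expansion around the mode, however long, has this property. Third, both results have versions for non-Gaussian predictive laws. Fourth, Theorem~\ref{thm:lower} gives lower bounds. In one dimension, \ISDk{} is asymptotically minimax among rules that use $k$ scores, including the constant, and in every dimension its worst-case error is of exact order $\sqrt{d/k}$.

The criterion that we maximize is known. It is the variational objective for triangular transport maps of El Moselhy and Marzouk (2012), evaluated by quadrature. Kim et al.\ (2015) use the convexity of this problem for log-concave posteriors and study its convergence as the polynomial basis grows. For $k=2$, it is a quadrature version of the variational Gaussian update of Lambert et al.\ (2022), and Katsevich and Rigollet (2024) show that Gaussian variational inference is unusually accurate for the mean. Arbitrary local order can also be reached by longer Laplace expansions in the tradition of Tierney and Kadane (1986), by adaptive quadrature (Bilodeau et al., 2024), or by the polynomial changes of variables of Katsevich and Katsevich (2026), a device that our local proof shares. Rates for transport maps at a fixed posterior have been obtained for smooth densities (Zech and Marzouk, 2022; Westermann and Zech, 2023) and, in the mean-field case, under a bound on the condition number (Jiang et al., 2023). To our knowledge, the optimal order per point and the uniform bound over all log-concave posteriors are new. Both include the quadrature error.

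Section~\ref{sec:update} defines the update. Sections~\ref{sec:local} and~\ref{sec:global} treat small and arbitrary predictive covariances, and Section~\ref{sec:lower} gives the lower bounds. Examples follow in Section~\ref{sec:examples} and concluding remarks in Section~\ref{sec:conclusion}. The appendix contains the proofs.

\section{Multipoint Implicit Updating}\label{sec:update}

Fix the observation $y$. Let $\ell(\theta)=\log p(y|\theta)$, let $\pi$ be the predictive density on $\R^d$, and put $q=\ell+\log\pi$ and $f=\int e^q\in(0,\infty)$. The posterior $\pi_y=e^q/f$ has mean $m$ and covariance $V$. We write $\norm{x}_M^2=x'Mx$. Concave functions are taken to be upper semicontinuous and may equal $-\infty$.

\subsection{The update}

Let $\phi$ be the standard normal density, $\gamma[g]=\int g\phi$, and $\Pi_n$ the polynomials of total degree at most $n$. A \emph{design of order} $k\ge2$ has two parts. The first is a rule $\gamma_k[g]=\sum_{z\in\mathcal Z}w(z)g(z)$ with finitely many nodes and positive weights, invariant under $z\mapsto-z$. The second is a finite-dimensional space of polynomials $\mathcal P\supseteq\Pi_{k-1}$, closed under differentiation, such that
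\begin{equation}\label{eq:design}
\gamma_k[g_1g_2]=\gamma[g_1g_2]\qquad\text{for all }g_1,g_2\in\mathcal P .
\end{equation}
By symmetry, $\gamma_k$ is then exact on $\Pi_{2k-1}$.

The \emph{product design} uses the $k$-point Gauss--Hermite rule in each coordinate, and $\mathcal P$ consists of the polynomials of degree at most $k-1$ in each variable. With $\mathcal P=\Pi_{k-1}$, Carath\'eodory's theorem and symmetrization reduce this rule to a \emph{sparse design} with at most $2\binom{d+2k-2}{d}$ nodes, which is polynomial in $d$ for fixed $k$.

A map $F:\R^d\to\R^d$ is triangular if $F_j$ depends only on $z_1,\dots,z_j$. Let $\mathcal S$ be the space of triangular maps with components in $\mathcal P$. Among the $F\in\mathcal S$ with $\partial_jF_j>0$ at every node for every $j$, let $\widehat F$ maximize
\begin{equation}\label{eq:criterion}
\cL(F)=\gamma_k\bigl[q(F)+\log\det\nabla F-\log\phi\bigr].
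\end{equation}
The \ISDk{} update is $m_k=\gamma_k[\widehat F]$. We write $\Delta^{[k]}=m_k-a$ and $\cL_k=\cL(\widehat F)$. For $k=1$ we use the single node $0$, let $\mathcal P$ be the constants, and maximize over $F(z)=\theta+P^{1/2}z$, with $P^{1/2}$ the lower Cholesky factor. Then $m_1$ is the posterior mode, so ISD$_1$ is ISD.

\subsection{Tweedie's formula and stability}

\begin{proposition}\label{prop:basic}
If $q$ is concave, then $\cL$ is concave and has a maximizer. If $\pi=\N_d(a,P)$ and $\ell$ is concave, the maximizer is unique and
\begin{equation}\label{eq:discrete-tweedie}
\Delta^{[k]}=P\nabla_a\cL_k=P\,\gamma_k[s(\widehat F)],
\end{equation}
where the last expression requires $\ell$ to be differentiable at the points $\widehat F(z)$, $z\in\mathcal Z$. If $\ell+\frac\lambda2\norm{\cdot}_{P^{-1}}^2$ is concave for some $\lambda\ge0$, then, for any two predictive means,
\begin{equation}\label{eq:stable}
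\norm{m_k(a)-m_k(b)}_{P^{-1}}\le(1+\lambda)^{-1}\norm{a-b}_{P^{-1}} .
\end{equation}
\end{proposition}

Equation (\ref{eq:discrete-tweedie}) is a discrete form of (\ref{eq:tweedie}), with $\cL_k$ in the role of $\log f$. The constant in (\ref{eq:stable}) is the one that Hansen and Tong (2026, Proposition~E.1) give for ISD and for the Bayesian update, so raising $k$ does not weaken the stability guarantee. The likelihood enters the first-order conditions only through the scores at the points $\widehat F(z)$. As with ISD, these conditions must in general be solved by iteration.

\section{Local Errors of Every Order}\label{sec:local}

\subsection{Gaussian predictive laws}

\begin{assumption}[Local smoothness of order $K$]\label{ass:local}
The log likelihood is $K$ times continuously differentiable on a ball around $a$, and $\ell(a+x)\le\ell(a)+c_1+c_2\norm{x}^2$ for all $x\in\R^d$.
\end{assumption}

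Let $\Omega=AA'$ with $A$ the lower Cholesky factor, and let $\partial_x$ denote the derivative in direction $x$. For small $\varepsilon$, the criterion has a unique local maximizer with $\varepsilon^{-1/2}(\widehat F-a)$ close to $z\mapsto Az$. We call it the local solution. It is the global maximizer when $q$ is concave.

\begin{theorem}[Local Bayesian comparison of every order]\label{thm:local}
Let $k\ge1$, fix a design of order $k$, and let $\theta\sim\N_d(a,\varepsilon\Omega)$. Define
\[
v_k=\frac1{(2k)!}\,\Omega\,(\gamma-\gamma_k)\bigl[\partial_{Az}^{2k}s(a)\bigr].
\]
Under Assumption~\ref{ass:local} with $K=2k+1$, the local solution satisfies
\[
\Delta^B-\Delta^{[k]}=\varepsilon^{k+1}v_k+o(\varepsilon^{k+1}).
\]
With $K=2k+3$, the remainder is $O(\varepsilon^{k+2})$, uniformly over log likelihoods with a common ball, common $c_1,c_2$, and common bounds on the derivatives of orders $1,\dots,K$ on the ball. For the product design, with $A_j$ the $j$th column of $A$,
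\begin{equation}\label{eq:vk}
v_k=\frac{k!}{(2k)!}\,\Omega\sum_{j=1}^d\partial_{A_j}^{2k}s(a).
\end{equation}
\end{theorem}

We have $v_1=v$ and $\Delta^I=\varepsilon\Omega s(a)+\varepsilon^2u+O(\varepsilon^3)$, so the case $k=1$ is (\ref{eq:HT}). It no longer requires global smoothness or envelopes for the derivatives of the likelihood.

The coefficient of $\varepsilon^{k+1}$ in $\Delta^B$ contains many products of derivatives of $\ell$. The theorem shows that \ISDk{} reproduces all of them and errs only in the term that is linear in $\nabla^{2k+1}\ell$. Its excess posterior risk under squared loss is $\varepsilon^{2k+2}\{\norm{v_k}^2+o(1)\}$, whereas the general orders for ISD and \ISDp{} are $\varepsilon^4$ and $\varepsilon^6$.

\subsection{Non-Gaussian predictive laws}

For $k\ge2$, the criterion depends on the predictive law only through $q$. A concentrated non-Gaussian law, such as a conjugate prior of strength $1/\varepsilon$, costs at most one order.

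\begin{proposition}\label{prop:nongauss}
Let $k\ge2$ and $\pi\propto e^{-\Phi/\varepsilon}$. Suppose that $\Phi$ and $\ell$ are $2k+1$ times continuously differentiable near $a$, that $\nabla^2\Phi(a)=\Omega^{-1}\succ0$, that $\inf_{\norm{\theta-a}\ge r}\Phi(\theta)>\Phi(a)$ for every $r>0$, and that $\int(1+\norm{\theta})e^{\ell-\Phi/\varepsilon_0}<\infty$ for some $\varepsilon_0>0$. Then the local solution satisfies $m-m_k=O(\varepsilon^k)$.
\end{proposition}

With $\varepsilon=1/n$, this is the usual Laplace regime. There, Katsevich and Rigollet (2024) obtain $O(n^{-2})$ for Gaussian variational inference, and Bilodeau et al.\ (2024) obtain the rate $n^{-\lfloor(k+2)/3\rfloor}$ for adaptive quadrature with $k$ nodes per coordinate. \ISDk{} attains $n^{-k}$ with the same number of nodes.

\section{Errors at Arbitrary Predictive Covariance}\label{sec:global}

\subsection{A uniform bound}

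High local order does not imply accuracy at a given covariance. Let $d=1$, and compare $\ell=0$ with the log likelihood that equals $0$ on $[a-\eta,\infty)$ and $-\infty$ elsewhere. The two agree near their common posterior mode $a$, but the posterior means differ by almost $\sqrt{2P/\pi}$ when $\eta$ is small. Hence no number of derivatives at the mode makes the error uniformly small. For \ISDk{}, it tends to zero uniformly.

\begin{theorem}[Global Bayesian comparison]\label{thm:global}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $k\ge2$, use the product design, and let $q$ be concave. For every maximizer of (\ref{eq:criterion}) there is a probability law $\nu$ with mean $m_k$ such that
\begin{equation}\label{eq:KL}
|\cL_k-\log f|\le C\,\frac dk,\qquad \KL(\nu\,\|\,\pi_y)\le C\,\frac dk .
\end{equation}
Moreover,
\begin{equation}\label{eq:V-bound}
\norm{m_k-m}_{V^{-1}}\le C\bigl(\sqrt{d/k}+d/k\bigr).
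\end{equation}
If $\pi=\N_d(a,P)$ and $\ell$ is concave, then
\begin{equation}\label{eq:P-bound}
\norm{\Delta^{[k]}-\Delta^B}_{P^{-1}}\le C\sqrt{d/k}.
\end{equation}
\end{theorem}

Bound (\ref{eq:P-bound}) covers the Poisson log-intensity, Gaussian log-variance, and logistic models at every observation. Bound (\ref{eq:V-bound}) is in posterior standard deviations, so it remains informative when the observation is much more precise than the prediction. It also covers the Student-$t$ location model whenever the posterior is log-concave. The constant produced by our proof is large, and we have not tried to optimize it.

The difficulty is that $q$ may be arbitrarily steep, so the quadrature error in $\gamma_k[q(F)]$ has no useful bound, and $\widehat F$ need not be monotone between nodes. We therefore couple the random node with a continuous variable and pass between discrete and continuous maps by conditional expectation. By Jensen's inequality, this cannot decrease the average of $q$. The main work is to construct couplings that lose only $O(1/k)$ of entropy per coordinate, for every map, in each direction.

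\subsection{Propagation of approximation error}

Consider the two mean recursions of Hansen and Tong (2026, Section~5.8) with predictive laws $\N_d(a_t,P)$. In the first, $a_{t+1}^B$ is obtained by applying a prediction map $g_t$ to the exact posterior mean. In the second, $a_{t+1}^{[k]}$ is obtained by applying $g_t$ to the \ISDk{} update with the product design.

\begin{corollary}\label{cor:recursive}
Suppose that every $\ell_t+\frac\lambda2\norm{\cdot}_{P^{-1}}^2$ is concave, with $\lambda\ge0$, and that every $g_t$ is Lipschitz in $\norm{\cdot}_{P^{-1}}$ with constant $\rho<1+\lambda$. If $k\ge2$ and $a_1^B=a_1^{[k]}$, then, for every sequence of observations,
\[
\sup_{t\ge1}\norm{a_t^B-a_t^{[k]}}_{P^{-1}}\le\frac{C\rho}{1-\rho/(1+\lambda)}\sqrt{d/k}.
\]
\end{corollary}

No moment condition on the one-step errors has to be verified. As in their paper, the target is the Gaussian-prior mean recursion, which need not be the exact filter of a state-space model.

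\section{Lower Bounds}\label{sec:lower}

Fix a Gaussian predictive law. We call a deterministic update an \emph{$N$-point rule} if, for each differentiable concave $\ell$, there are $N$ points such that every concave log likelihood with the same scores at these points receives the same update. The points may depend on $\ell$, so adaptive and implicit rules are included. \ISDk{} is such a rule with $N=|\mathcal Z|$, because its first-order conditions are sufficient.

Let $\mathcal C_k$ consist of the functions $\ell=-\frac12\norm{\theta}^2+g$, where $g$ is smooth and $\norm{\nabla^jg}\le1$ for $0\le j\le2k+3$.

\begin{theorem}\label{thm:lower}
Let $a=0$.
\begin{enumerate}
\item[(i)] Let $d=1$ and $P=\varepsilon$, and let $M>0$ be small enough, depending on $k$. On $\{\ell\in\mathcal C_k:|\ell^{(2k+1)}(0)|\le M\}$, the minimax error of $k$-point rules is
\[
\{1+o(1)\}\,\frac{k!}{(2k)!}\,M\varepsilon^{k+1},
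\]
and \ISDk{} with the Gauss--Hermite rule attains it.
\item[(ii)] Let $P=\varepsilon I_d$ with $\varepsilon\le1$. If $N<\binom{d+k-1}{d}$, every $N$-point rule has worst-case error at least $c_{d,k}\varepsilon^k$ on $\mathcal C_k$, where $c_{d,k}>0$.
\item[(iii)] Let $P=2I_d$ and $k\ge2$. For the product design, there is a concave $\ell$ with $\norm{\Delta^{[k]}-\Delta^B}_{P^{-1}}\ge c\sqrt{d/k}$, where $c>0$ is absolute.
\item[(iv)] Let $P=I_d$. If $N\le\frac12e^{d/10}$, every $N$-point rule has error at least $\sqrt d/12-2$ for some concave $\ell$.
\end{enumerate}
\end{theorem}

Part (ii) and the sparse designs show that the number of points needed for local order $k+1$ grows polynomially in $d$, with an exponent between $k-1$ and $2k-2$. Part (iii) shows that (\ref{eq:P-bound}) is sharp for \ISDk{}; it does not exclude faster uniform rates for other rules. By part (iv), a small uniform error per coordinate requires exponentially many points, as in the product design.

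\section{Examples}\label{sec:examples}

\subsection{The two-point update}

For $d=1$ and $k=2$, the update maximizes $\frac12q(\mu-\sigma)+\frac12q(\mu+\sigma)+\log\sigma$ and returns $m_2=\mu$. The first-order conditions are
\begin{equation}\label{eq:two}
q'(\mu-\sigma)=1/\sigma,\qquad q'(\mu+\sigma)=-1/\sigma .
\end{equation}
With $P=\varepsilon$, the error is $\varepsilon^3\ell^{(5)}(a)/12+o(\varepsilon^3)$.

For comparison, let $W$ be the inverse posterior curvature at the mode. Around the mode, the posterior is proportional to the $\N(0,W)$ density times $\exp\{\sum_{j=3}^5\ell^{(j)}x^j/j!+o(|x|^5)\}$. The mean therefore exceeds the mode by $W^2\ell'''/2+W^3\ell^{(5)}/8+o(\varepsilon^3)$, and \ISDp{} retains the first of these terms. Thus, in every scalar model with $\ell^{(5)}(a)\ne0$, the excess risk of ISD$_2$ is asymptotically $4/9$ of that of \ISDp{}, although ISD$_2$ uses no derivative of the score.

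\subsection{Conjugate updating}

Suppose that $(\tau e^q)'=(m-\theta)e^q$ for a polynomial $\tau$ of degree at most two. This holds for normal posteriors, for gamma posteriors with rate $\beta$ and $\tau=\theta/\beta$, and for beta posteriors with $\tau=\theta(1-\theta)/(\alpha+\beta)$. When the shape parameters exceed one, the maximizer satisfies (\ref{eq:two}). Averaging $\tau'+\tau q'=m-\theta$ over $\theta=\mu\pm\sigma$ gives
\[
m-\mu=\tau'(\mu)-\frac{\tau(\mu+\sigma)-\tau(\mu-\sigma)}{2\sigma}=0 .
\]
Hence ISD$_2$ reproduces the Kalman, Poisson--gamma, and beta--binomial updates exactly.

\subsection{Poisson log intensity}\label{sec:poisson}

Let $\ell(\theta)=y\theta-e^\theta$ and $\theta\sim\N(a,P)$. For small $P$, the error of \ISDk{} is $-k!\,e^aP^{k+1}/(2k)!+O(P^{k+2})$. For large $P$, take $y=0$ and $a=1-\log P$. The mode is $-\log P$ and $W=P/2$, so \ISDp{} moves the mode by $-P/8$. Integration by parts and $q''\le-1/P$ show that the mean is within $\sqrt P$ of the mode. The error of \ISDp{} is therefore at least $\sqrt P/8-1$ predictive standard deviations, while that of \ISDk{} is at most $C/\sqrt k$ for all $y$, $a$, and $P$.

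\section{Conclusion}\label{sec:conclusion}

ISD is the first member of a sequence of implicit updates, and its mean--mode error is the first member of a sequence of explicit error coefficients. Each additional point per coordinate gains one order in the predictive covariance, which is the best possible gain in one dimension. For concave log likelihoods, the updates keep the stability of ISD and converge to the Bayesian update uniformly in the model, the observation, and the covariance. A practically useful value of the constant in Theorem~\ref{thm:global}, and a numerical study for small $k$, remain open.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Barbour, A.~D. (1990). Stein's method for diffusion approximations. \emph{Probability Theory and Related Fields} 84, 297--322.
\item Bilodeau, B., Stringer, A., and Tang, Y. (2024). Stochastic convergence rates and applications of adaptive quadrature in Bayesian inference. \emph{Journal of the American Statistical Association} 119, 690--700.
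\item Brascamp, H.~J. and Lieb, E.~H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis} 22, 366--389.
\item Creal, D., Koopman, S.~J., and Lucas, A. (2013). Generalized autoregressive score models with applications. \emph{Journal of Applied Econometrics} 28, 777--795.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{Journal of the American Statistical Association} 106, 1602--1614.
\item El Moselhy, T.~A. and Marzouk, Y.~M. (2012). Bayesian inference with optimal maps. \emph{Journal of Computational Physics} 231, 7815--7850.
\item Elekes, G. (1986). A geometric inequality and the complexity of computing volume. \emph{Discrete and Computational Geometry} 1, 289--292.
\item Hansen, P.~R. and Tong, C. (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.
\item Harvey, A.~C. (2013). \emph{Dynamic Models for Volatility and Heavy Tails}. Cambridge University Press.
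\item Jiang, Y., Chewi, S., and Pooladian, A.-A. (2023). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849.
\item Katsevich, A. and Katsevich, A. (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.
\item Katsevich, A. and Rigollet, P. (2024). On the approximation accuracy of Gaussian variational inference. \emph{Annals of Statistics} 52. arXiv:2301.02168.
\item Kazashi, Y., Suzuki, Y., and Goda, T. (2023). Suboptimality of Gauss--Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness. \emph{SIAM Journal on Numerical Analysis} 61.
\item Kim, S., Mesa, D., Ma, R., and Coleman, T.~P. (2015). Tractable fully Bayesian inference via convex optimization and optimal transport theory. arXiv:1509.08582.
\item Lambert, M., Bonnabel, S., and Bach, F. (2022). The recursive variational Gaussian approximation (R-VGA). \emph{Statistics and Computing} 32.
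\item Lange, R.-J., van Os, B., and van Dijk, D. (2026). Implicit score-driven filters for time-varying parameter models.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30, 307--358.
\item Robbins, H. (1956). An empirical Bayes approach to statistics. \emph{Proceedings of the Third Berkeley Symposium} 1, 157--163.
\item Stroud, A.~H. (1971). \emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tierney, L. and Kadane, J.~B. (1986). Accurate approximations for posterior moments and marginal densities. \emph{Journal of the American Statistical Association} 81, 82--86.
\item Westermann, J. and Zech, J. (2023). Measure transport via polynomial density surrogates. arXiv:2311.04172.
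\item Zech, J. and Marzouk, Y. (2022). Sparse approximation of triangular transports, Part I: The finite-dimensional case. \emph{Constructive Approximation} 55.
\end{list}}

\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}\large\bfseries Appendix\end{center}

\noindent Appendix A proves Proposition~\ref{prop:basic}, Appendix B the local results, Appendix C the global results, and Appendix D the lower bounds. For a vector field $\psi$, we write $\delta\psi=z'\psi-\operatorname{div}\psi$, so that $\gamma[g\,\delta\psi]=\gamma[\psi'\nabla g]$ for polynomials. The constants $c$ and $C$ may change from line to line.

\section{Proof of Proposition \ref{prop:basic}}

Since $\log\det\nabla F=\sum_j\log\partial_jF_j$, the criterion is concave and upper semicontinuous when it is set to $-\infty$ outside the constraint set. An integrable log-concave function with positive integral satisfies $q\le C-c\norm{\theta}$. By (\ref{eq:design}), $\gamma_k[\norm{F}]$ is a norm on $\mathcal S$, and the determinant term grows at most logarithmically in it. The criterion is finite at $F(z)=\theta_0+\eta z$ when $\theta_0$ is interior to the support and $\eta>0$ is small. Hence a maximizer exists. For $k=1$, it is a mode of $q$.

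In the Gaussian case, $\cL$ is $(1+\lambda)$-strongly concave for the squared norm $\gamma_k[\norm{F}_{P^{-1}}^2]$, which gives uniqueness. It depends on $a$ only through $a'P^{-1}\gamma_k[F]-\frac12\norm{a}_{P^{-1}}^2$. Adding the optimality inequalities at $a$ and $b$ gives
\[
(1+\lambda)\,\gamma_k\bigl[\norm{\widehat F_a-\widehat F_b}_{P^{-1}}^2\bigr]\le(a-b)'P^{-1}\{m_k(a)-m_k(b)\},
\]
and Jensen's inequality yields (\ref{eq:stable}). The convex function $\cL_k+\frac12\norm{a}_{P^{-1}}^2$ of $a$ has the continuous subgradient $P^{-1}m_k(a)$, which proves the first equality in (\ref{eq:discrete-tweedie}). The second is the first-order condition for adding a constant to $F$. \qed

\section{Proofs of the local results}

Put $h=\sqrt\varepsilon$. A substitution $\theta=b+hAx$, with $A$ lower triangular with positive diagonal, preserves the class of maps and the difference $\log f-\cL_k$. So does adding a constant to $q$. We may therefore work with a kernel $e^{-Q(x)}$ and the criterion
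\[
\cL^Q(F)=\gamma_k[-Q(F)+\log\det\nabla F-\log\phi],\qquad F\in\id+\mathcal S .
\]
For $Q=\frac12\norm{x}^2$, the derivative at $\id$ in direction $\psi\in\mathcal S$ is $-\gamma_k[\delta\psi]=0$, and the second derivative is at most $-\gamma[\norm{\psi}^2]$. Suppose that $Q$ is close to $\frac12\norm{x}^2$ in $C^2$ on a large fixed ball. Then $\cL^Q$ is uniformly strongly concave on a fixed neighborhood of $\id$ and has a unique maximizer there, which is interior. This is the local solution, and we denote its value by $\cL_k^Q$. By the implicit-function theorem, it depends smoothly on any smooth parameters of $Q$. By strong concavity, replacing $Q$ by $\widetilde Q$ moves it by $O(\sup\norm{\nabla Q-\nabla\widetilde Q})$, with the supremum taken over the ball.

\subsection{Expansion of the maximized criterion}

\begin{alemma}\label{lem:value}
Let $r\in\{0,2\}$ and $n=k-r\ge0$, and let $p_j\in\Pi_{j+r}$ for $j\ge1$. Suppose that, for every $J$,
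\begin{enumerate}
\item[(a)] on $\norm{x}\le2\log(1/h)$, the function $Q_h-\frac12\norm{x}^2-\sum_{j\le J}h^jp_j$ and its first two derivatives are bounded by $h^{J+1}$ times a fixed polynomial;
\item[(b)] the integral of $e^{-Q_h}$ over $\norm{x}\ge\frac12\log(1/h)$ is $O(h^J)$.
\end{enumerate}
Then
\[
\log\int e^{-Q_h}-\cL_k^{Q_h}=-\sum_{j=1}^{2n+1}h^j(\gamma-\gamma_k)[p_j]+O(h^{2n+2}).
\]
\end{alemma}

\begin{proof}
\emph{A trial map.} Let $F=\id+u$ and $u=\sum_{j=1}^nh^ju_j$, where $u_j$ is triangular of degree at most $j+r-1$. Then $F\in\id+\mathcal S$. Put $u_j=0$ for $j>n$, and let
\[
G=Q_h(F)-\log\det\nabla F-\tfrac12\norm{z}^2 .
\]
The coefficient of $h^j$ in $G$ is $G_j=\delta u_j+p_j+R_j$, where $R_j$ is the coefficient of $h^j$ in
\[
\tfrac12\norm{u}^2+\{\operatorname{div}u-\log\det(I+\nabla u)\}+\sum_{i\ge1}h^i\{p_i(z+u)-p_i(z)\}.
\]
It depends only on $u_1,\dots,u_{j-1}$. The first term contributes degree at most $j+2r-2$. A product of $l\ge2$ factors $\nabla u$ in the second contributes degree at most $j+l(r-2)$. A term with $l\ge1$ factors $u$ in the third contributes degree at most $j+r+l(r-2)$. Since $r\le2$,
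\begin{equation}\label{eq:degree}
\deg R_j\le j+2r-2\le j+r .
\end{equation}
Every nonconstant product Hermite polynomial satisfies $\He_\alpha=\delta(\He_{\alpha-e_i}e_i)$, where $i$ is the last index with $\alpha_i>0$, and this field is triangular. We can thus choose $u_1,\dots,u_n$ successively, with the required degrees, so that $G_1,\dots,G_n$ are constants.

\emph{The integral.} On $\norm{z}\le\log(1/h)$, $u$ tends to zero in $C^1$. Hence $F$ maps this ball diffeomorphically onto a set that lies between the balls of half and twice its radius. Changing variables and using (b) gives the integral of $e^{-G-\norm{z}^2/2}$ over the ball, up to $O(h^J)$ for every $J$. The nonconstant part of $G$ is bounded by $h^{n+1}$ times a polynomial, so expanding its exponential to first order yields
\begin{equation}\label{eq:cont}
\log\int e^{-Q_h}=\tfrac d2\log2\pi-\sum_{j=1}^{2n+1}h^j\gamma[G_j]+O(h^{2n+2}).
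\end{equation}

\emph{The criterion.} For $\psi\in\mathcal S$, put $\chi=(\nabla F)^{-1}\psi$. Then $\operatorname{tr}\{(\nabla F)^{-1}\nabla\psi\}=\operatorname{div}\chi+\chi'\nabla\log\det\nabla F$. The derivative of $\cL^{Q_h}$ at $F$ in direction $\psi$ is therefore $-\gamma_k[\delta\chi+\chi'\nabla G]$, and $\nabla G=O(h^{n+1})$ at the nodes. Also,
\[
(\nabla F)^{-1}=I+\sum_{j=1}^nh^jM_j+O(h^{n+1}),\qquad\deg M_j\le j+r-2\le k-2,
\]
in $C^1$ on bounded sets. Thus $\delta(M_j\psi)$ is a sum of products of two elements of $\mathcal P$, and (\ref{eq:design}) gives $\gamma_k[\delta(M_j\psi)]=\gamma[\delta(M_j\psi)]=0$. Since $\gamma_k[\delta\psi]=0$ as well, the gradient at $F$ is $O(h^{n+1})$. By strong concavity,
\begin{equation}\label{eq:disc}
\cL_k^{Q_h}=\cL^{Q_h}(F)+O(h^{2n+2})=\tfrac d2\log2\pi-\sum_{j=1}^{2n+1}h^j\gamma_k[G_j]+O(h^{2n+2}).
\end{equation}
For $j\le2n+1$, (\ref{eq:degree}) gives $\deg R_j\le2k-1$, and $\deg\delta u_j\le k\le2k-1$. These terms cancel when (\ref{eq:disc}) is subtracted from (\ref{eq:cont}).
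\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}

Suppose first that $\ell$ is smooth with compact support. For every $a$, the function $Q_h(x)=\frac12\norm{x}^2-\ell(a+hAx)+\ell(a)$ satisfies the conditions of Lemma~\ref{lem:value} with $r=0$ and $p_j(x)=-\partial_{Ax}^j\ell(a)/j!$. The rule $\gamma_k$ is exact for $j<2k$ and for odd $j$. Hence $D(a,h)=\log f-\cL_k$ satisfies
\begin{equation}\label{eq:D}
D(a,h)=\frac{h^{2k}}{(2k)!}(\gamma-\gamma_k)\bigl[\partial_{Az}^{2k}\ell(a)\bigr]+O(h^{2k+2}).
\end{equation}
Both $\log\int e^{-Q_h}$ and $\cL_k^{Q_h}$ are jointly smooth in $(a,h)$ near $h=0$. Equation (\ref{eq:D}) identifies $\partial_h^jD(a,0)$ for all $a$ and all $j\le2k+1$. By Taylor's theorem for $\nabla_aD$, it may therefore be differentiated in $a$ with a remainder of the same order. Tweedie's formula and the envelope theorem give $P\nabla_aD=\Delta^B-\Delta^{[k]}$, which thus equals $\varepsilon^{k+1}v_k+O(\varepsilon^{k+2})$.

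In general, normalize $\ell(a)=0$. Let $\widetilde\ell$ be the Taylor polynomial of $\ell$ of degree $K$ at $a$, multiplied by a fixed smooth cutoff that equals one near $a$. It has the same $v_k$. Near $a$,
\[
|(\ell-\widetilde\ell)(a+x)|\le\omega(\norm{x})\norm{x}^K,\qquad
\norm{\nabla(\ell-\widetilde\ell)(a+x)}\le\omega(\norm{x})\norm{x}^{K-1},
\]
where $\omega$ is bounded and $\omega(0+)=0$. In the ratio $\Delta^B=\gamma[hAz\,e^{\ell(a+hAz)}]/\gamma[e^{\ell(a+hAz)}]$, the envelope in Assumption~\ref{ass:local} makes the contribution from outside a fixed ball around $a$ exponentially small. By dominated convergence, replacing $\ell$ by $\widetilde\ell$ changes $\Delta^B$ by $o(h^{K+1})$. It changes $\nabla Q_h$ by $o(h^K)$ on bounded sets, and hence $\Delta^{[k]}$ by $o(h^{K+1})$. Taking $K=2k+1$ and $K=2k+3$ gives the two remainders.

Under common bounds, these changes are uniformly $O(h^{K+1})$. The coefficients of $\widetilde\ell$ are then further smooth parameters of $D$ that range over a compact set, which proves uniformity.

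For the product design, the only monomials of degree $2k$ that are not integrated exactly are the $z_j^{2k}$, and $(\gamma-\gamma_k)[z_j^{2k}]=\gamma[\He_k^2]=k!$. This gives (\ref{eq:vk}). \qed

\subsection{Proof of Proposition \ref{prop:nongauss}}

Replace $\Phi$ and $\ell$ by their Taylor polynomials of degree $2k+1$ at $a$. Multiply the kernel by a smooth cutoff $\chi$ that equals one near $a$ and is supported in a ball on which $\Phi$ and its Taylor polynomial are strongly convex. The tail conditions make the effect of the cutoff exponentially small. The standardized log kernel changes by $O(h^{2k-1}\norm{x}^{2k+1})$, and its gradient changes by $O(h^{2k-1})$ on bounded sets. Hence $m$ and $m_k$ change by $O(h^{2k})$.

Now multiply the kernel by $e^{\xi'\theta/\varepsilon}$, with $\xi$ small. Then $m=\varepsilon\nabla_\xi\log f$ and, by the envelope theorem, $m_k=\varepsilon\nabla_\xi\cL_k$. Let $b=b(\xi)$ solve $\nabla\Phi(b)=\xi$, and let $A=A(\xi)$ be the Cholesky factor of $\nabla^2\Phi(b)^{-1}$. The standardized kernel is
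\[
\chi(b+hAx)\exp\Bigl[-\frac{\Phi(b+hAx)-\Phi(b)-h\xi'Ax}{h^2}+\ell(b+hAx)-\ell(b)\Bigr].
\]
Each of its derivatives in $(\xi,h)$ is bounded by a polynomial times $e^{-c\norm{x}^2}$, so $D(\xi,h)=\log f-\cL_k$ is smooth near $(0,0)$. Lemma~\ref{lem:value} applies with $r=2$. The sum in the lemma vanishes, because $\deg p_j\le2k-1$ for $j\le2k-3$. Thus $D=O(h^{2k-2})$ for every $\xi$. As above, $\nabla_\xi D=O(h^{2k-2})$, and $m-m_k=\varepsilon\nabla_\xi D=O(\varepsilon^k)$. \qed

\section{Proofs of the global results}

All constants in this appendix are absolute. We write $\cH$ for differential entropy and put $\cH_0=\frac12\log(2\pi e)$.

\subsection{Two couplings in one dimension}

\begin{alemma}\label{lem:coupling}
There is a constant $C_0$ such that the following holds for every $k\ge2$, where $X$ has the $k$-point Gauss--Hermite law.
\begin{enumerate}
\item[(a)] $X$ can be coupled with a variable $U$ that has finite variance and a bounded, continuous, positive density on an open interval, as follows. Let $t$ be any $C^1$ function with $t'>0$ such that $t(U)$ and $\log t'(U)$ are integrable. Then the polynomial $x\in\Pi_{k-1}$ defined by $x(X)=\E\{t(U)|X\}$ satisfies $x'(X)>0$ and
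\[
\E\log x'(X)+\cH_0\ge\E\log t'(U)+\cH(U)-C_0/k .
\]
\item[(b)] $X$ can be coupled with a variable $U$ that has finite entropy and a density on a compact interval, with conditional probabilities $\Pr(X=z|U=u)$ that are smooth in $u$, as follows. For every $x\in\Pi_{k-1}$ with $x'(X)>0$, the function $t(u)=\E\{x(X)|U=u\}$ satisfies $t'>0$ and
\[
\E\log t'(U)+\cH(U)\ge\E\log x'(X)+\cH_0-C_0/k .
\]
\end{enumerate}
\end{alemma}

\begin{proof}
\emph{Step 1: Preliminaries.} The nodes are the zeros of $\He_k$. They lie in $[-2\sqrt k,2\sqrt k]$, and $w(z)=k!/\He_k'(z)^2$; see Szeg\H{o} (1975). At a node, $|\He_k'|$ is the product of the distances to the other nodes, so it is at most $(4\sqrt k)^k$. With $k!\ge(k/e)^k$, this gives $w(z)\ge49^{-k}$. Let $Ig\in\Pi_{k-1}$ interpolate $g$ at the nodes. The remainder formulas for interpolation and for Gaussian quadrature give
\begin{equation}\label{eq:interp}
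\max_{\mathcal Z}|(Ig)'-g'|\le\Bigl(\frac{4e}{\sqrt k}\Bigr)^k\max_{|z|\le2\sqrt k}|g^{(k)}(z)|,\qquad
|\gamma[g]-\gamma_k[g]|\le k^{-k}\sup|g^{(2k)}| .
\end{equation}

Let $\kappa$ be the even probability density proportional to $\int_{v-1}^{v+1}\{\sin(b/30)/b\}^{30}db$, and let $\zeta$ have this density. Then
\begin{equation}\label{eq:kernel}
c(1+|v|)^{-30}\le\kappa(v)\le C(1+|v|)^{-30},\qquad|\kappa^{(j)}(v)|\le C2^j\kappa(v)\quad(j\ge0).
\end{equation}
The lower bound holds because $\int_{v-1}^{v+1}\sin^{30}(b/30)db$ is positive and periodic. For the derivatives, $\kappa$ is entire and $|\kappa(v+\eta)|\le Ce^{|\eta|}(1+|\eta|)^{30}\kappa(v)$ for real $v$ and complex $\eta$. Cauchy's estimate on $|\eta|=j$ gives the factor $j!j^{-j}e^j(1+j)^{30}\le C2^j$.

Put $\sigma=400/\sqrt k$ and $\kappa_\sigma(v)=\kappa(v/\sigma)/\sigma$, so that
\begin{equation}\label{eq:sigma}
(4e/\sqrt k)(2/\sigma)\le1/14 .
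\end{equation}
In Steps 2--5, $k$ exceeds a sufficiently large absolute constant.

\emph{Step 2: Part (a).} Let $U=X+\sigma\zeta$, with $\zeta$ independent of $X$, and put $g(z)=\int t(u)\kappa_\sigma(u-z)du$. Then $x=Ig$. By (\ref{eq:kernel}), any two translates of $\kappa_\sigma$ have a bounded ratio, so $g$ is finite everywhere. Tonelli's theorem shows that $g$ is a primitive of $\int t'(u)\kappa_\sigma(u-z)du$. This integral is therefore finite, and it is smooth in $z$ by (\ref{eq:kernel}). For $|z|\le2\sqrt k$ and any node $z_0$, we have $|z-z_0|/\sigma\le k$. Since $t'>0$,
\[
|g^{(k)}(z)|\le C(2/\sigma)^{k-1}g'(z)\le Ck^{30}(2/\sigma)^kg'(z_0).
\]
By (\ref{eq:interp}) and (\ref{eq:sigma}), $x'(z_0)\ge(1-Ck^{30}14^{-k})g'(z_0)>0$. Jensen's inequality gives $\E\log g'(X)\ge\E\log t'(U)$. Finally, $U$ has variance $1+\sigma^2\E\zeta^2$, so $\cH(U)\le\cH_0+C/k$. This proves (a).

\emph{Step 3: A Stein equation.} The coupling in Step 2 does not suffice for (b), because $\E\{x(X)|U=u\}$ need not be increasing. We first quantify this defect for a Gaussian $Z$ in place of $X$. Let $R=\sqrt{8\log k}$. Let $\mu(u)=\gamma[\kappa_\sigma(\cdot-u)]$ be the density of $Z+\sigma\zeta$, and for $|u|\le R$ define
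\[
g_u(z)=\kappa_\sigma(z-u)/\mu(u),\qquad\bar z_u=\gamma[zg_u]=-\mu'(u)/\mu(u).
\]
Then $\gamma[g_u]=1$. By Jensen's inequality, $\mu(u)\ge\phi(u)e^{-\sigma^2\E\zeta^2/2}\ge\phi(u)/2\ge ck^{-4}$. Put $G_u=(z-\bar z_u)g_u$ and
\[
S_u(z)=\frac1{\phi(z)}\int_z^\infty G_u\phi=-\frac1{\phi(z)}\int_{-\infty}^zG_u\phi,\qquad B_u=g_u-S_u .
\]
Since $\delta S_u=G_u$ and $\partial_ug_u=-g_u'+\bar z_ug_u$,
\begin{equation}\label{eq:stein}
\partial_ug_u=\delta B_u .
\end{equation}
We claim that, for $|u|\le R$ and all real $z$,
\begin{equation}\label{eq:S}
|S_u(z)|\le\beta(z-u)g_u(z)+k^{-5},\qquad\beta(b)=C(\sigma+|b|)^2\,1\{|b|\le1/R\}\le\tfrac12 .
\end{equation}

Let $\omega(v)=\min\{e^{R\sigma|v|},k^4\}$ and $v_*=1/(R\sigma)$. Splitting the integral at $v_*$, and noting that $k^4v_*^{-28}=O(k^{-10}\log^{14}k)$, gives for $b\ge0$
\begin{equation}\label{eq:tail}
\int_{|v|\ge b}(1+|v|)\kappa(v)\omega(v)\,dv\le C(1+b)^{-28}\,1\{b\le v_*\}+k^{-9}.
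\end{equation}
Because $e^{R^2/2}=k^4$, we have $\phi(u+\sigma v)/\phi(u)\le\omega(v)$. Hence (\ref{eq:tail}) with $b=0$ gives $|\bar z_u-u|\le C\sigma$.

Let $z=u+\sigma b$ with $b\ge0$, and let $\tilde z=u+\sigma v$ with $v\ge b$. Since $z\ge-R$,
\[
\phi(\tilde z)/\phi(z)\le\exp\{R(\tilde z-z)-(\tilde z-z)^2/2\}\le\omega(v).
\]
The first formula for $S_u$ now bounds $|S_u(z)|$ by $C\sigma/\mu(u)$ times the left side of (\ref{eq:tail}). Since $g_u(z)=\kappa(b)/\{\sigma\mu(u)\}$, this proves (\ref{eq:S}) for $z\ge u$. The second formula gives the case $z<u$ in the same way.

We also need derivatives of $B_u$. The bounded solution of $\delta S_u=G_u$ has the standard representation $S_u(z)=\int_0^1\E G_u'(\rho z+\sqrt{1-\rho^2}Z)\,d\rho$; see Barbour (1990). Thus $\sup|S_u^{(k)}|\le\sup|G_u^{(k+1)}|$, where $G_u^{(k+1)}=(z-\bar z_u)g_u^{(k+1)}+(k+1)g_u^{(k)}$. By (\ref{eq:kernel}), $\sup|B_u^{(k)}|\le k^C(2/\sigma)^k$ and $\sup|g_u^{(2k)}|\le k^C(2/\sigma)^{2k}$. Equations (\ref{eq:interp}) and (\ref{eq:sigma}) then give
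\begin{equation}\label{eq:tiny}
\max_{\mathcal Z}|(IB_u)'-B_u'|\le k^C14^{-k},\qquad|\gamma_k[g_u]-1|\le k^C14^{-k}.
\end{equation}

\emph{Step 4: The coupling for (b).} Let $\eta=\Pr(|Z+\sigma\zeta|>R)$, so that $\eta\le2e^{-(R-1)^2/2}+C\sigma^{29}\le k^{-3}$. Let $U$ have density $\mu/(1-\eta)$ on $[-R,R]$. Then $\E U=0$ and $0\le\E g_U(z)\le1/(1-\eta)$.

We have $\cH(Z+\sigma\zeta)\ge\cH_0$. Conditional on $|Z+\sigma\zeta|>R$, the second moment is at most $2/\eta$, so the entropy is at most $\frac12\log(4\pi e/\eta)$. Splitting the entropy over this event and its complement gives $\cH_0\le(1-\eta)\cH(U)+C\eta\log(1/\eta)$. Hence
\begin{equation}\label{eq:entropy}
\cH(U)\ge\cH_0-C/k .
\end{equation}

With $\alpha=1-k^{-2}$, define $p_u=\alpha g_u+r_u$, where
\[
r_u(z)=1-\alpha\bigl\{\E g_U(z)+\gamma_k[g_u]-\E\gamma_k[g_U]\bigr\}+k^{-3}uz .
\]
The last term will restore monotonicity. By construction, $\gamma_k[p_u]=1$ and $\E p_U(z)=1$. At the nodes, $k^{-3}|uz|=o(k^{-2})$. Together with (\ref{eq:tiny}), this gives $0<r_u\le2$ at the nodes and $\gamma_k[r_u]\le2k^{-2}$. Therefore $\Pr(X=z|U=u)=w(z)p_u(z)$ defines a coupling with the correct marginals.

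\emph{Step 5: Part (b).} We may assume $\gamma_k[x]=0$. Then $t(u)=\gamma_k[p_ux]$, and (\ref{eq:stein}) and $\gamma_k[zx]=\gamma_k[x']$ give
\[
t'(u)=\alpha\gamma_k[x\,\delta B_u]+k^{-3}\gamma_k[x'] .
\]
At the nodes, $\delta B_u=\delta(IB_u)+(IB_u)'-B_u'$. Exactness on $\Pi_{2k-1}$ gives $\gamma_k[x\,\delta(IB_u)]=\gamma_k[x'B_u]$. The Gaussian Poincar\'e inequality, the bound on the weights, and the positivity of $x'$ at the nodes give
\[
\gamma_k[|x|]\le\gamma[x^2]^{1/2}\le\gamma[(x')^2]^{1/2}=\gamma_k[(x')^2]^{1/2}\le7^k\gamma_k[x'] .
\]
Combining these facts with (\ref{eq:S}) and (\ref{eq:tiny}), and writing $\beta=\beta(z-u)$, we obtain
\begin{align*}
t'(u)&\ge\gamma_k\bigl[\{\alpha g_u(1-\beta)+k^{-3}-k^{-5}-k^C2^{-k}\}x'\bigr]\\
&\ge\gamma_k\bigl[\alpha g_u\,(1-\beta)x'+r_u\,\tfrac14k^{-3}x'\bigr]>0 .
\end{align*}
The $2k$ numbers $\alpha w(z)g_u(z)$ and $w(z)r_u(z)$ are positive and sum to one. Concavity of the logarithm and $\log(1-\beta)\ge-2\beta$ give
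\[
\log t'(u)\ge\gamma_k[p_u\log x']-2\gamma_k[g_u\beta]-2k^{-2}\log(4k^3).
\]
Take expectations over $U$. The first term becomes $\E\log x'(X)$. For the second, $\E\{g_U(z)\beta(z-U)\}\le(1-\eta)^{-1}\int\kappa_\sigma\beta\le C\sigma^2$. Together with (\ref{eq:entropy}), this proves (b).

\emph{Step 6: Bounded $k$.} For the remaining values of $k$, any finite loss suffices. Let $U$ be uniform on $(-1,1)$, and let $\Pr(X=z|U=u)=w(z)(1+buz)$ with $b=1/(2\sqrt k)$. In (a), $x$ is linear with slope $b\,\E\{Ut(U)\}=\frac b2\E\{(1-U^2)t'(U)\}$. In (b), $t$ is linear with slope $b\,\E x'(X)$. Since $\E\log(1-U^2)$ is finite, Jensen's inequality proves both parts.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

Let $X=(X_1,\dots,X_d)$ have independent Gauss--Hermite coordinates, so that
\[
\cL(F)=\E q\{F(X)\}+\sum_j\E\log\partial_jF_j(X)+d\cH_0 .
\]
In the product design, each function of $(X_1,\dots,X_j)$ is represented by exactly one element of $\mathcal P$ in the first $j$ variables. Its $j$th partial derivative at the nodes is a linear function of its $k$ values along coordinate $j$. Differentiation therefore commutes with averaging over the other coordinates.

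\emph{Lower bound on $\cL_k$.} Let $(X_j,U_j)$ be independent copies of the coupling in Lemma~\ref{lem:coupling}(a). Let $t$ be the Knothe--Rosenblatt map from $U$ to $\pi_y$. That is, $t_j(u_{<j},\cdot)$ is the increasing map from the law of $U_j$ to the posterior law of $\theta_j$ given $\theta_{<j}=t_{<j}(u)$. This conditional law is log-concave, so its density is continuous and positive in the interior of its support. Hence $t_j$ is $C^1$ in $u_j$, and $\partial_jt_j$ is the ratio of the two densities. Marginals of $\pi_y$ are log-concave and have integrable log densities. Thus $\log\partial_jt_j(U)$ is integrable, and
\[
\sum_j\{\E\log\partial_jt_j(U)+\cH(U_j)\}=\cH(\pi_y).
\]

Define $F\in\mathcal S$ by $F(X)=\E\{t(U)|X\}$. For almost every $u_{<j}$, the lemma applies to $t_j(u_{<j},\cdot)$ and gives a polynomial $x_j(u_{<j};\cdot)$. By independence,
\[
\partial_jF_j(X)=\E\{x_j'(U_{<j};X_j)|X\}>0 .
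\]
Jensen's inequality and the lemma give $\sum_j\E\log\partial_jF_j(X)+d\cH_0\ge\cH(\pi_y)-C_0d/k$. Concavity of $q$ gives $\E q\{F(X)\}\ge\E q\{t(U)\}=\log f-\cH(\pi_y)$. Therefore
\begin{equation}\label{eq:low}
\cL_k\ge\log f-C_0d/k .
\end{equation}

\emph{Upper bound on $\cL_k$.} Now use independent copies of the coupling in part (b). Put $t(u)=\E\{\widehat F(X)|U=u\}$, and let $\nu$ be the law of $t(U)$. Its mean is $m_k$. The map $t$ is smooth and triangular, and $t_j(u)=\E\{x_j(u_{<j};X_j)|U_j=u_j\}$, where now
\[
x_j(u_{<j};\cdot)=\E\{\widehat F_j(X_{<j},\cdot)|U_{<j}=u_{<j}\}\in\Pi_{k-1}.
\]
This polynomial has a positive derivative at the nodes. By the lemma, $\partial_jt_j>0$, so $t$ is injective. The change-of-variables formula, the lemma, and Jensen's inequality give
\[
\cH(\nu)=\sum_j\{\E\log\partial_jt_j(U)+\cH(U_j)\}\ge\sum_j\E\log\partial_j\widehat F_j(X)+d\cH_0-C_0d/k .
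\]
Concavity of $q$ gives $\int q\,d\nu\ge\E q\{\widehat F(X)\}$. Hence
\begin{equation}\label{eq:up}
\log f-\KL(\nu\,\|\,\pi_y)=\int q\,d\nu+\cH(\nu)\ge\cL_k-C_0d/k .
\end{equation}
Inequalities (\ref{eq:low}) and (\ref{eq:up}) prove (\ref{eq:KL}), with $\KL(\nu\,\|\,\pi_y)\le K_0=2C_0d/k$.

\emph{The mean.} For every $\xi\in\R^d$, the variational formula for relative entropy gives
\[
\xi'(m_k-m)\le K_0+\Lambda(\xi),\qquad\Lambda(\xi)=\log\int e^{\xi'(\theta-m)}d\pi_y .
\]
A standardized log-concave variable exceeds $b$ in absolute value with probability at most $e^{1-b}$ (Lov\'asz and Vempala, 2007). Hence $\Lambda(\xi)\le C\norm{\xi}_V^2$ for $\norm{\xi}_V\le\frac12$. Taking $\xi$ proportional to $V^{-1}(m_k-m)$, with $\norm{\xi}_V=\min\{\sqrt{K_0},\frac12\}$, proves (\ref{eq:V-bound}).

If $\pi=\N_d(a,P)$ and $\ell$ is concave, every exponential tilt of $\pi_y$ has covariance at most $P$ (Brascamp and Lieb, 1976). Then $\Lambda(\xi)\le\frac12\xi'P\xi$ for all $\xi$, and $\xi=P^{-1}(m_k-m)$ gives $\norm{m_k-m}_{P^{-1}}^2\le2K_0$. \qed

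\subsection{Proof of Corollary \ref{cor:recursive}}

Let $e_t=\norm{a_t^B-a_t^{[k]}}_{P^{-1}}$. Compare both updates with the \ISDk{} update at $a_t^B$. By (\ref{eq:stable}) and (\ref{eq:P-bound}), $e_{t+1}\le\rho\{e_t/(1+\lambda)+C\sqrt{d/k}\}$. Iterating from $e_1=0$ gives the result. \qed

\section{Proof of Theorem \ref{thm:lower}}

Each part constructs log likelihoods that receive the same update but have different posterior means. Parts (i) and (ii) adapt the classical squared-polynomial argument for quadrature (Stroud, 1971). Part (iii) uses the spacing of the nodes, as Kazashi et al.\ (2023) do for Sobolev integrands, and part (iv) is in the spirit of Elekes (1986).

In (i), (ii), and (iv), let $b_1,\dots,b_N$ be the points that the rule uses for $\ell_0=-\frac12\norm{\theta}^2$. In (i) and (ii), the posterior under $\ell_0$ is $\N_d(0,h^2I_d)$, where now $h^2=\varepsilon/(1+\varepsilon)$. Let $\chi\ge0$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two.

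\emph{Part (i).} The upper bound is the uniform statement in Theorem~\ref{thm:local}. For the lower bound, let $\tilde b_i=b_i1\{|b_i|\le2\}$ and
\[
g(\theta)=\frac M{(2k)!}\int_0^\theta\chi(x)\prod_{i=1}^k(x-\tilde b_i)^2dx .
\]
For small $M$, both $\ell_0\pm g$ belong to the class. They receive the same update, because $g'(b_i)=0$. Integration by parts shows that their posterior means are $\pm h^2\E_\pm g'(\theta)$. Since $|g|\le\min(1,|\theta|)$, both posterior densities are at least $1-o(1)$ times the $\N(0,h^2)$ density on $|\theta|\le\sqrt h$. With $p(z)=\prod_i(z-\tilde b_i/h)$,
\[
\E_\pm g'(\theta)\ge\{1-o(1)\}\frac{Mh^{2k}}{(2k)!}\,\gamma\bigl[p^2\,1\{|z|\le h^{-1/2}\}\bigr].
\]
Because $\Pi_k$ is finite-dimensional, the last factor is $\{1-o(1)\}\gamma[p^2]$, uniformly in $p$. Since $p$ is monic of degree $k$, $\gamma[p^2]\ge k!$. The common update misses one of the two means by at least half their distance.

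\emph{Part (ii).} Since $N<\dim\Pi_{k-1}$, there is $p\in\Pi_{k-1}$ with $\gamma[p^2]=1$ that vanishes at every $b_i/h$. The polynomial $h^{k-1}p(\theta/h)$ has bounded coefficients. Put $g=c\chi(\theta)\theta_1\{h^{k-1}p(\theta/h)\}^2$. For small $c=c(d,k)$, the function $\ell_0+g$ belongs to $\mathcal C_k$ and has the same scores as $\ell_0$ at the $b_i$. The posterior mean under $\ell_0$ is zero. Since $\theta_1g\ge0$ and $|g|\le1$, its first coordinate under $\ell_0+g$ is
\[
\frac{\E_0\{\theta_1(e^g-1)\}}{\E_0e^g}\ge e^{-2}\E_0(\theta_1g)\ge ce^{-2}h^{2k}\gamma\bigl[z_1^2p^2\,1\{\norm{z}\le1\}\bigr].
\]
By compactness, the last factor has a positive lower bound that depends only on $d$ and $k$.

\emph{Part (iii).} For $\ell=-\frac14\norm{\theta}^2$, the posterior is standard normal, $\widehat F=\id$, and $m_k=0$. Let $r(x)=\frac14\min\{1,\operatorname{dist}(x,\text{zeros of }\He_k)\}$, and add $\sum_j\int_0^{\theta_j}r$ to $\ell$. The new log likelihood is concave and has the same scores at the nodes, so $m_k=0$ still. Each posterior coordinate has mean $\E\{r(\theta_j)|y\}$, and its density on $[-1,1]$ is at least an absolute constant.

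The function $\psi=\He_ke^{-x^2/4}$ solves $\psi''+(k+\frac12-\frac14x^2)\psi=0$. By Sturm's comparison theorem, its zeros are at least $\pi/\sqrt{k+1/2}\ge2/\sqrt k$ apart. The points of $[-1,1]$ within $1/(4\sqrt k)$ of a zero thus have measure at most $9/8$. On the rest of $[-1,1]$, $r\ge1/(16\sqrt k)$. Hence each coordinate of $m$ is at least $c/\sqrt k$.

\emph{Part (iv).} Let $\norm{u}^2=d/16$, and put
\[
\varphi_0=\tfrac14\norm{\theta-u}^2-\tfrac12\norm{u}^2,\qquad\varphi_i=b_i'\theta-\tfrac12\norm{b_i}^2,\qquad\ell_u=-\max_{0\le i\le N}\varphi_i .
\]
Each $\varphi_i$ is convex and at most $\frac12\norm{\theta}^2$, and for $i\ge1$ it is tangent to this function at $b_i$. Hence $\ell_u$ is concave and receives the same update as $\ell_0$. The posterior for the log likelihood $-\varphi_0$ is $\mu=\N_d(u/3,\frac23I_d)$. A Gaussian integral gives, for $i\ge1$,
\[
\mu(\varphi_i>\varphi_0)\le\int e^{\varphi_i-\varphi_0}d\mu\le e^{2\norm{u}^2/3}(3/4)^{d/2}\le e^{-d/10}.
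\]
Thus $\ell_u=-\varphi_0$ with $\mu$-probability at least $\frac12$, and the posterior density for $\ell_u$ is at most twice that of $\mu$. By the Cauchy--Schwarz inequality in each direction, its mean is within $\sqrt{4/3}<2$ of $u/3$. The means for $u$ and $-u$ are therefore at least $\sqrt d/6-4$ apart. \qed

\end{document}
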